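# A Short Proof of PAC Learnability for Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Poor proved that discrete memoryless channels (DMCs) are probably approximately correct (PAC) learnable. From a training set whose size does not depend on the channel law, their algorithm finds a decoding metric and an achievable code rate close to the mutual information. We give a simpler proof for the same algorithm and the full range of its hyper-parameters. With high probability, the learned metric divided by the sample size lies above the true joint distribution at every point. On this one event, a single consequence of Jensen's inequality controls both the rate lost to mismatch and the error in the estimated mutual information. The only other tool is Chebyshev's inequality. The proof gives an explicit sample size and, with a binomial tail bound, also recovers their guarantee for the metric alone with identical constants.

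## I. Introduction

A system that knows its channel only through samples must choose a decoding metric, and then a code rate that this metric supports. Liu, Zhang and Poor [1] showed that both choices can be made with guarantees that hold uniformly over all DMCs on given alphabets. Their virtual sample algorithm produces the metric [1, Theorem 2]. Their virtual sample and entropy estimation (VSEE) algorithm adds the rate, and its guarantee [1, Theorem 3] is the PAC learnability theorem.

The only earlier proof of that theorem known to us is the one in [1], which treats the two choices by different methods. For the metric, it derives a channel-dependent sufficient condition from the dual form of the LM rate [2], [3], and verifies it by applying Hoeffding's inequality [4] to auxiliary three-valued random variables. For the rate, it uses a bias bound [5] and a concentration theorem [6] for empirical entropy.

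In this paper, we obtain both parts from one observation: the virtual samples are numerous enough to make up every shortfall in the observed counts. The smoothed histogram is then a common upper bound on the true and empirical distributions, and its total mass is close to one. The rest of the argument is deterministic. It needs no duality, no auxiliary random variables and no results on entropy estimation.

The algorithms and the learnability theorem are due to [1], and our ingredients also have precedents. Bounding the mismatch loss by a relative entropy is standard; see, e.g., [7, Section IV]. In universal compression, Shtarkov [8] bounds the regret by the logarithm of the mass of a pointwise upper bound. Comparing two entropies through a common upper bound is the idea of the Alicki–Fannes–Winter continuity argument [9], [10]. Our contribution is to notice that the learned metric itself is such a bound and can serve both purposes at once. Related work gives sharp relative-entropy guarantees for additive smoothing [11], worst-case rates under small mismatch [12], and PAC bounds on capacity [13]. Our proof relies on none of these results.

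After the notation and communication model below, Section II recalls the learning problem and Section III states the theorems. Section IV presents our one lemma and explains its use, and Section V concludes. The complete proofs are in the two appendices.

### A. Notation

The alphabets $\mathcal X$ and $\mathcal Y$ are fixed, finite and non-empty, and $d=|\mathcal X||\mathcal Y|$. A probability mass function (PMF) $p$ on $\mathcal X$ and a transition function $w$ from $\mathcal X$ to $\mathcal Y$ determine a joint PMF $p\times w$, an output PMF $pw$ and a mutual information
$$I(p,w)=H(p)+H(pw)-H(p\times w).$$
We write $N(z|s)$ for the number of times $z$ appears in a sequence $s$. Inequalities between functions are pointwise, and $\sum f$ is the sum of $f$ over its domain. We use $\log=\log_2$, and omit terms of zero probability from expectations.

### B. Communication Model

A codebook of $M$ words in $\mathcal X^T$ has rate $\log(M)/T$. One word is sent through a DMC with transition function $w$. On receiving $y_1,\dots,y_T$, a decoder with metric $k:\mathcal X\times\mathcal Y\to[0,\infty)$ selects a codeword $x_1,\dots,x_T$ that maximizes $\prod_t k(x_t,y_t)$.

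## II. Problem Formulation

With random codebooks of constant composition $p$, the metric $k$ supports every rate below the LM rate [2], [3]
$$I_{\mathrm{LM}}(p,w,k)=\min_{\tilde w} I(p,\tilde w), \tag{1}$$
where the minimum is over transition functions $\tilde w$ such that
$$p\tilde w=pw \quad\text{and}\quad \sum (p\times\tilde w)\log k\ \ge\ \sum (p\times w)\log k. \tag{2}$$
As in [1], we take (1) and (2) as the definition. No other property of the LM rate is used.

*The learning problem:* The learner knows the alphabets, but neither $p$ nor $w$. It observes a training set $S=\{(X_i,Y_i)\}_{i=1}^n$ of independent pairs with PMF $p\times w$, and returns a metric $K$ and a rate $R$. It succeeds to accuracy $\epsilon$ if
$$I(p,w)-\epsilon\le R\le I_{\mathrm{LM}}(p,w,K). \tag{3}$$
PAC learnability means that (3) has probability greater than $1-\delta$ once $n$ passes a threshold independent of $p$ and $w$.

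## III. Theoretical Results

We begin with the choice of the metric.

**Definition 1** ([1]). The *$\alpha$-virtual sample algorithm* maps $S$ to the metric
$$K(x,y)=N(x,y|S)+n^\alpha .$$

**Theorem 1** ([1, Theorem 2]). *Let $1/2<\alpha<1$, $\epsilon>0$ and $0<\delta<1$, and suppose that*
$$n\ge\Big(\frac{d}{\epsilon\ln 2}\Big)^{1/(1-\alpha)}, \tag{4}$$
$$n\ge\Big(\frac12\ln\frac d\delta\Big)^{1/(2\alpha-1)}. \tag{5}$$
*Then, for every $p$ and $w$, the output of the $\alpha$-virtual sample algorithm satisfies*
$$\Pr[\,I(p,w)-\epsilon<I_{\mathrm{LM}}(p,w,K)\,]>1-\delta .$$

The rate is chosen from an estimate of the mutual information. Let $\hat P=N(\cdot|S)/n$ be the empirical PMF, with marginals $\hat P_X$ and $\hat P_Y$. The Miller–Madow estimator used in [1] adds $(l-1)\log(e)/(2n)$ to the empirical entropy on an alphabet of size $l$. Collecting the corrections for $l=|\mathcal X|$, $|\mathcal Y|$ and $d$ gives the estimate
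$$\hat I=H(\hat P_X)+H(\hat P_Y)-H(\hat P)-\frac{(|\mathcal X|-1)(|\mathcal Y|-1)}{2n}\log e. \tag{6}$$

**Definition 2** ([1]). The *$(\alpha,\beta)$-VSEE algorithm* maps $S$ to $(K,R)$, where $K$ is as in Definition 1 and $R=\hat I-n^{-\beta}$.

The main theorem is the following.

**Theorem 2** ([1, Theorem 3], with an explicit threshold). *Let $\alpha>1/2$, $\beta>0$, $g=1-\alpha-\beta>0$, $\epsilon>0$ and $0<\delta<1$. Put*
$$\nu(\alpha,\beta,\epsilon,\delta)=1+\left\lfloor\max\left\{\Big(\frac1\delta\Big)^{1/(2\alpha-1)},\ \Big(\frac2\epsilon\Big)^{1/\beta},\ \Big(\frac{20d}{g}\Big)^{2/g}\right\}\right\rfloor. \tag{7}$$
*Then, for every $n\ge\nu(\alpha,\beta,\epsilon,\delta)$ and every $p$ and $w$, the output of the $(\alpha,\beta)$-VSEE algorithm satisfies*
$$\Pr[\,I(p,w)-\epsilon\le R\le I_{\mathrm{LM}}(p,w,K)\,]>1-\delta .$$

The statement in [1] is that some such function $\nu$ exists. Nothing is claimed there for $\alpha+\beta\ge1$, so $\nu$ may be set to zero in that range.

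## IV. Proof Sketch of the Theorems

Both theorems rest on the following lemma.

**Lemma 1.** *Let $P$ and $Q$ be PMFs on a finite set. Let $f$ be a positive function on that set with $P\le f$ and $\sum f=1+\tau$. Then*
$$H(Q)-H(P)\le\log(1+\tau)+\sum(P-Q)\log f. \tag{8}$$
*If moreover $Q\le f$, $\tau\le1$ and $f\ge1/n$ for a positive integer $n$, then*
$$|H(Q)-H(P)|\le\tau\log(2en). \tag{9}$$

We take $P=p\times w$ and $f=K/n$, so that $\tau=dn^{\alpha-1}$. Each count fluctuates on a scale of at most $\sqrt n$ and receives $n^\alpha$ virtual samples. Since $\alpha>1/2$, the hypothesis $P\le f$ holds with high probability. The lemma is then used in two ways.

1. When $Q=p\times\tilde w$ is a competitor in (1), the constraint (2) says that the last sum in (8) is at most zero. So the mismatch loss is at most $\log(1+\tau)$.
2. When $Q=\hat P$, the hypothesis $Q\le f$ is automatic. So (9) applies to the joint PMFs and to their marginals, and $|\hat I-I(p,w)|=O(\tau\log n)$.

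Since $\alpha+\beta<1$, the back-off $n^{-\beta}$ eventually exceeds the sum of these two errors, which gives (3).

The entropy estimation results used in [1] give an error of order $n^{-1/2}\log n$. This is smaller than ours and can lead to a smaller threshold than (7). The theorem does not need that precision, because its back-off already has a larger polynomial order than $n^{\alpha-1}$.

## V. Conclusion

The PAC learnability of DMCs follows from Chebyshev's and Jensen's inequalities once the virtual sample metric is viewed as an upper bound on the true distribution. This view also explains the two conditions on the hyper-parameters. The condition $\alpha>1/2$ lets the virtual samples cover the sampling fluctuations, and $\alpha+\beta<1$ lets the back-off cover the virtual samples. We have not tried to optimize the threshold (7).

## Appendix A: Proof of Lemma 1

Jensen's inequality and the hypothesis $P\le f$ give, respectively,
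$$H(Q)+\sum Q\log f=\sum Q\log\frac fQ\le\log(1+\tau),$$
$$H(P)+\sum P\log f=\sum P\log\frac fP\ge0 .$$
Subtracting proves (8).

Under the further hypotheses, $1\le nf\le 2n$, and $f-Q$ is non-negative with sum $\tau$. Since $\sum(P-Q)=0$,
$$\sum(P-Q)\log f=\sum(P-Q)\log(nf)\le\sum(f-Q)\log(nf)\le\tau\log(2n).$$
Together with (8) and $\log(1+\tau)\le\tau\log e$, this gives $H(Q)-H(P)\le\tau\log(2en)$. Exchanging $P$ and $Q$ proves (9). ∎

## Appendix B: Proofs of the Theorems in Section III

Put
$$P=p\times w,\qquad f=K/n=\hat P+n^{\alpha-1},\qquad \tau=dn^{\alpha-1},$$
so that $\sum f=1+\tau$. Let $E$ be the event that $P\le f$. It fails exactly when some $z\in\mathcal X\times\mathcal Y$ satisfies
$$N(z|S)<nP(z)-n^\alpha. \tag{10}$$
Here $N(z|S)$ is binomial, with mean $nP(z)$ and variance at most $nP(z)$.

Suppose that $E$ occurs. For any $\tilde w$ satisfying (2) with $k=K$, the PMF $Q=p\times\tilde w$ has the same marginals as $P$, and $\sum(P-Q)\log f=\sum(P-Q)\log K\le0$. Hence (8) gives
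$$I(p,w)-I(p,\tilde w)=H(Q)-H(P)\le\log(1+\tau).$$
By (1),
$$I_{\mathrm{LM}}(p,w,K)\ge I(p,w)-\log(1+\tau)\quad\text{on }E. \tag{11}$$
The two proofs below both start from (10) and (11), and neither depends on the other.

### A. Proof of Theorem 1

By (4), $\log(1+\tau)<\tau/\ln2\le\epsilon$. In view of (11), it suffices to show that $\Pr[E]>1-\delta$.

Hoeffding's inequality [4] states that a binomial variable $B$ with $n$ trials and mean $\mu$ satisfies $\Pr[B\le\mu-u]\le e^{-2u^2/n}$ for all $u>0$. Because $N(z|S)$ is an integer, (10) is equivalent to $N(z|S)\le nP(z)-u$ for some constant $u>n^\alpha$. Its probability is therefore strictly less than $e^{-2n^{2\alpha-1}}$, which is at most $\delta/d$ by (5). A union bound over the $d$ values of $z$ finishes the proof. ∎

### B. Proof of Theorem 2

Let $\gamma=\tau\log(2en)$, so that $\gamma\ge\tau$ and $\gamma\ge\log(1+\tau)$. Since $\alpha>1/2$ and $0<\beta<1-\alpha$, all sufficiently large $n$ satisfy
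$$n^{1-2\alpha}<\delta\qquad\text{and}\qquad 5\gamma\le n^{-\beta}\le\epsilon/2. \tag{12}$$
These conditions involve neither $p$ nor $w$, and they imply $\tau\le1$. Fix any $n$ satisfying them. Chebyshev's inequality applied to (10) gives
$$1-\Pr[E]\le\sum_z\frac{nP(z)}{n^{2\alpha}}=n^{1-2\alpha}<\delta .$$

On $E$ we have $P\le f$, $\hat P\le f$, $f\ge1/n$ and $\sum f=1+\tau$. All four relations persist when $P$, $\hat P$ and $f$ are summed over $x$, or over $y$. By (9), each of the three empirical entropies in (6) is therefore within $\gamma$ of its true value. The last term of (6) has absolute value at most $d/n\le\tau\le\gamma$. Thus $|\hat I-I(p,w)|\le4\gamma$, and (11) and (12) give
$$R\le I(p,w)+4\gamma-n^{-\beta}\le I(p,w)-\gamma\le I_{\mathrm{LM}}(p,w,K),$$
$$R\ge I(p,w)-4\gamma-n^{-\beta}\ge I(p,w)-2n^{-\beta}\ge I(p,w)-\epsilon .$$
So (3) holds on $E$, which proves the theorem as stated in [1].

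It remains to check that the explicit threshold (7) ensures (12). Its first two terms give $n^{1-2\alpha}<\delta$ and $n^{-\beta}\le\epsilon/2$. Using $\log u\le u$, then $(2e)^{g/2}<(2e)^{1/4}<2$, and then the third term, we get
$$5d\log(2en)\le\frac{10d}{g}(2en)^{g/2}\le\frac{20d}{g}\,n^{g/2}\le n^{g}.$$
Multiplying by $n^{\alpha-1}$ gives $5\gamma\le n^{-\beta}$. ∎
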